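\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumptions}{Assumptions}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Xfree}{X_{\text{free}}}
\newcommand{\Xrand}{X_{\text{rand}}}
\newcommand{\Extend}{\texttt{Extend}}
\newcommand{\random}{\texttt{Random}}
\newcommand{\back}{\operatorname{back}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}

\begin{document}

\title{Lower bounds on roadmap size for non-Euclidean and multi-vehicle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lukyanenko and Soudbakhsh extended the asymptotic optimality of PRM* from Euclidean space to geodesic, $Q$-Ahlfors-regular state spaces. We show that the Euclidean bounds on the size of a near-optimal roadmap do not extend, whichever planner builds the roadmap. Fix a clearance $\delta$, and require the roadmap to match the length of every $\delta$-clear trajectory within a factor $1+\epsilon$. Up to logarithmic factors, PRM* achieves this with $\epsilon^{-(Q-1)}$ vertices and $\epsilon^{-(2Q-2)}$ edges, and with the square roots of these numbers in Euclidean space. For every integer $Q\geq3$ we construct a discontinuous cost map on $\R^Q$, with values as close to $1$ as desired, together with a convex free space and a clearance for which every such roadmap needs $\epsilon^{-(Q-1)}$ vertices and $\epsilon^{-(2Q-4+2/Q)}$ edges, again up to logarithmic factors. This holds even if the roadmap is designed with full knowledge of the problem and its edges are arbitrary curves. For explicit roadmaps of a fleet of $m$ such vehicles with coupling parameter $1<p\leq\infty$, the edge exponent in the lower bound is multiplied by $m$. For $p=1$, in contrast, $O(\epsilon^{-(m+1)Q})$ edges always suffice.
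\end{abstract}

\begin{IEEEkeywords}
Motion Planning, Probabilistic Roadmaps, Lower Bounds, Steiner Spanners, Multi-Robot Systems.
\end{IEEEkeywords}

\section{Introduction}
This paper studies how large a roadmap must be in the metric framework of Lukyanenko and Soudbakhsh \cite{LS}. That framework asks only that the planner can compute geodesics and sample uniformly, and that small balls of radius $r$ have measure comparable to $r^Q$. Its convergence guarantees have the same form as the Euclidean ones, with $Q$ in place of the dimension. We show that the number of edges needed to reach a given accuracy can nevertheless be almost the square of the Euclidean number when $Q$ is large. In the worst case, no other roadmap is much smaller than the one built by PRM*.

\subsection{Roadmap Size}
A roadmap \cite{Kavraki} is a graph that is built once and then used for many queries. Karaman and Frazzoli \cite{KF} proved that the PRM* roadmap is asymptotically optimal in Euclidean space. Later work reduced the connection radius \cite{SK}, discarded edges at the price of a fixed stretch \cite{DB}, and gave finite-sample guarantees. In particular, Tsao, Solovey, and Pavone \cite{TSP} bounded the number of samples needed to come within a factor $1+\epsilon$ of every Euclidean trajectory with clearance $\delta$. Their lower bound concerns the dependence on $\delta$. We fix $\delta$ and study the dependence on $\epsilon$, writing $\tO$ and $\tOm$ for bounds that hold up to powers of $\log(1/\epsilon)$.

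A roadmap may place its vertices anywhere, so it is a form of Steiner spanner. In Euclidean $\R^Q$, a sideways error of $\sqrt\epsilon$ lengthens a unit segment by only $O(\epsilon)$. Le and Solomon \cite{LeSolomon} showed that Steiner spanners with $\tO(\epsilon^{-(Q-1)/2})$ edges per point exist. The matching lower bound of Bhore and T\'oth \cite{BT} uses about $\epsilon^{-(Q-1)/2}$ points and forces about $\epsilon^{-(Q-1)}$ edges in total. For metrics of doubling dimension $Q$, La et al.\ \cite{La} proved that spanners without Steiner points can require $\epsilon^{-Q}$ edges per point. Their example is an ultrametric, and the bound disappears when that ultrametric is completed to a geodesic tree. We know of no earlier edge bound beyond the Euclidean exponent $Q-1$ for geodesic spaces with freely placed vertices.

Our main result (Theorem \ref{thm:lower}) is such a bound. For each integer $Q\geq3$ we construct one planning problem, with a fixed clearance, in which every roadmap of accuracy $\epsilon$ has
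\[
\tOm\big(\epsilon^{-(Q-1)}\big)\text{ vertices},\quad
\tOm\big(\epsilon^{-(2Q-4+2/Q)}\big)\text{ edges}.
\]
A short covering argument (Theorem \ref{thm:upper}) shows that PRM* with a fixed radius needs only $\tO(\epsilon^{-(Q-1)})$ vertices and $\tO(\epsilon^{-(2Q-2)})$ edges. For these $Q$, its worst-case vertex count is therefore optimal up to logarithms, and its edge count cannot be improved by more than a factor $\epsilon^{-2}$. The state space in the example is $\R^Q$ with Lebesgue measure and a cost per unit length that depends on position. The cost is discontinuous, but its values can be confined to $[1,1.01]$.

The construction starts from lattice walks that choose greedily between two steps at each stage, according to a direction vector. This device is due to Bodwin and Hoppenworth \cite{BH}, who used it in the plane for shortcut sets. The use of convexity to make walks unique goes back to \cite{Hesse,CE}. We need a version with short steps in every dimension. Unique walks alone do not give our bound, because they overlap and their union is a small graph. The new step is to separate them into disjoint curves, much closer to each other than $\epsilon$, so that following one curve by means of the others still costs more than $\epsilon$ in transfers.

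\subsection{Multi-vehicle roadmaps}
In \cite{LS}, vehicles are combined into a fleet by an $\ell^p$ metric, and the convergence guarantees hold for every $1\leq p\leq\infty$. Finite-sample guarantees for Euclidean fleets appear in \cite{Dayan}. For $p=1$ it is well known that the vehicles can move one at a time \cite{LS,AHSS}.

Our second result (Theorem \ref{thm:fleet}) shows that the coupling parameter can change the exponent of roadmap size. For $m$ vehicles of dimension $Q$ and $p=1$, a roadmap with $O(\epsilon^{-(m+1)Q})$ edges always exists. For every $p>1$, an explicit roadmap for $m$ copies of our example needs $\tOm(\epsilon^{-m(2Q-4+2/Q)})$ edges. The second exponent is the larger one whenever $Q\geq4$ and $m\geq9$.

\subsection{Outline of the paper}
Section \ref{sec:theory} defines roadmaps, proves the upper bound, and builds the example in three stages: lattice walks, disjoint curves, and a cost map. Section \ref{sec:applications} applies the example to fleets and to arbitrary data structures for cost queries. Section \ref{sec:conclusions} lists what remains open.

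\section{Roadmaps and Size Guarantees}
\label{sec:theory}
\subsection{Mathematical Preliminaries}
In a metric space $(X,d)$ we write $B(x,r)$ for an open ball and $\ell(\gamma)$ for the length of a trajectory. If $\gamma$ has finite length, its \emph{length in} a Borel set $S$ is the time it spends in $S$ when run at unit speed. On coordinate spaces, $|\cdot|$ is the Euclidean norm, $|\cdot|_p$ is the $\ell^p$ norm, and $e_1,e_2,\ldots$ is the standard basis.

A \emph{cost map} is a lower semicontinuous function $\phi:\R^Q\to[1,2]$. It defines the metric
\[
d_\phi(x,x')=\inf_\gamma\int\phi(\gamma)\,|\dot\gamma|,
\]
where $\gamma$ ranges over Lipschitz curves from $x$ to $x'$. Semicontinuity gives $d_\phi(x,x')\geq(\phi(x)-o(1))|x-x'|$ as $x'\to x$. Hence the $d_\phi$-length of a Lipschitz curve is at least, and therefore equal to, $\int\phi(\gamma)|\dot\gamma|$. Since $|x-x'|\leq d_\phi(x,x')\leq2|x-x'|$, the space $(\R^Q,d_\phi)$ is a complete, locally compact length space, and so it is geodesic \cite[Section 2.5]{BBI}. Its balls of radius $r$ have Lebesgue measure comparable to $r^Q$.

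We will use Khinchine's \emph{flatness theorem} (see \cite{KL}). For each $k$ there is a constant $f=f(k)$ with the following property. If a convex body $P\subset\R^k$ contains no point of $\Z^k$, then for some nonzero $y\in\Z^k$ the width $\max_P\langle y,\cdot\rangle-\min_P\langle y,\cdot\rangle$ is at most $f$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the planning problem and on $\delta$, but not on $\epsilon$.

\subsection{Assumptions, Roadmaps, and Guarantees}
A planning problem has a metric measure space $(X,d,\mu)$ and Borel sets $\Xfree\subset\Xrand\subset X$. We use the hypotheses of \cite{LS}.

\begin{assumptions}\label{ass}~
\begin{enumerate}
\item There is $r_0>0$ with $cr^Q\leq\mu(B(x,r))\leq Cr^Q$ for all $x\in X$ and $r<r_0$.
\item $\Extend(x,x')$ is a geodesic of $X$ from $x$ to $x'$.
\item $0<\mu(\Xrand)<\infty$, and $\random$ samples $\Xrand$ uniformly with respect to $\mu$.
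\end{enumerate}
\end{assumptions}

A point $x$ is \emph{$\delta$-clear} if $B(x,\delta)\subset\Xfree$, and a trajectory is $\delta$-clear if all of its points are. The next definition adapts the terminology of \cite{TSP} to a single known free space.

\begin{defi}\label{def:roadmap}
A \emph{roadmap} is a finite set $V\subset\Xfree$ of vertices and a finite set $E$ of edges. An edge is any finite-length trajectory in $\Xfree$ that joins two vertices.

A \emph{route} from $x$ to $x'$ is a trajectory in $\Xfree$ of one of two forms. Either it is $\Extend(x,x')$, or, for some $v,v'\in V$, it consists of $\Extend(x,v)$, a possibly empty sequence of edges leading from $v$ to $v'$, and $\Extend(v',x')$. Edges may be traversed in either direction.

The roadmap is \emph{$(\delta,\epsilon)$-complete} if, for every $\delta$-clear trajectory $\gamma$ of finite length, some route with the same endpoints has length at most $(1+\epsilon)\ell(\gamma)$.
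\end{defi}

PRM* draws $n$ independent samples in $\Xfree$ using $\random$. It joins two of them by $\Extend$ whenever that geodesic lies in $\Xfree$ and is no longer than the connection radius. It thus has at most $n^2$ edges.

\begin{thm}\label{thm:upper}
Suppose that Assumptions \ref{ass} hold, and fix $\delta>0$. There is $C$ such that, for $0<\epsilon\leq1/2$, PRM* with connection radius $\delta$ and
\[
n\geq C\epsilon^{-(Q-1)}\log(1/\epsilon)
\]
samples is $(\delta,\epsilon)$-complete with probability at least $1-\epsilon$. In Euclidean $\R^Q$ with Lebesgue measure, $n\geq C\epsilon^{-(Q-1)/2}\log(1/\epsilon)$ suffices.
\end{thm}
\begin{proof}
Put $\rho=\min(\delta,r_0)/10$ and $\eta=\epsilon\rho/10$. Let $Z$ be a maximal $\eta$-separated set of $\delta$-clear points. The balls $B(z,\eta/2)$, $z\in Z$, are disjoint subsets of $\Xrand$, so $|Z|\leq C\epsilon^{-Q}$. For $z,z'\in Z$ with $\rho/2\leq d(z,z')\leq2\rho$, set
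\[
D(z,z')=\{v: d(z,v)+d(v,z')\leq d(z,z')+2\eta\}.
\]
This set lies in $B(z,3\rho)\cap B(z',3\rho)\subset\Xfree$. It contains at least $\rho/(4\eta)$ disjoint balls of radius $\eta$ centered on $\Extend(z,z')$, so its measure is at least $c\epsilon^{Q-1}$. In the Euclidean case it is an ellipsoid of volume at least $c\epsilon^{(Q-1)/2}$. By a union bound over at most $|Z|^2$ pairs, with probability at least $1-\epsilon$ every $D(z,z')$ contains a sample. Assume that this happens.

Let $\gamma$ be $\delta$-clear, from $x$ to $x'$. Put $y_0=x$, and let $y_i$ be the first point of $\gamma$ after $y_{i-1}$ at distance $\rho$ from $y_{i-1}$. If $y_M$ is the last point obtained, then
\begin{equation}\label{eq:chain}
d(y_M,x')<\rho,\qquad M\rho+d(y_M,x')\leq\ell(\gamma).
\end{equation}
If $M=0$, use the route $\Extend(x,x')$. Otherwise choose $z_i\in Z$ within $\eta$ of $y_i$, and samples $v_i\in D(z_{i-1},z_i)$. Consecutive points of $x,v_1,\ldots,v_M,x'$ lie in a common ball $B(z_i,3\rho)$. The geodesic between them is therefore shorter than $\delta$ and lies in $B(z_i,6\rho)\subset\Xfree$. These geodesics form a route, and its length is at most
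\[
M(\rho+4\eta)+2\eta+d(y_M,x')\leq(1+\epsilon)\ell(\gamma).\qedhere
\]
\end{proof}

The rest of this section proves the following lower bound. Note that $2(Q-1)^2/Q=2Q-4+2/Q$.

\begin{thm}\label{thm:lower}
Let $Q\geq3$ be an integer and let $0<\theta\leq1$. There are a cost map $\phi:\R^Q\to[1,1+\theta]$, a bounded convex open set $U$, and $\delta>0$ with the following property. Take $X=(\R^Q,d_\phi)$ with Lebesgue measure, $\Xfree=\Xrand=U$, uniform sampling, and any choice of geodesics for $\Extend$. Then Assumptions \ref{ass} hold, and for all sufficiently small $\epsilon$ every $(\delta,\epsilon)$-complete roadmap satisfies
\[
|V|\geq\frac{\epsilon^{-(Q-1)}}{\log^C(1/\epsilon)},\qquad
|E|\geq\frac{\epsilon^{-2(Q-1)^2/Q}}{\log^C(1/\epsilon)}.
\]
\end{thm}

\begin{remark}
For $Q=3,4,6$ the edge exponents are $8/3$, $9/2$, and $25/3$. With the constant cost map $\phi=1$, Theorem \ref{thm:upper} gives the exponents $2$, $3$, and $5$ in the same free space.
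\end{remark}

We will build many disjoint curves, called roads, along which travel is slightly cheaper than in the rest of $U$. A near-optimal trajectory between the ends of a road will have to spend most of its length on that road. Each road then requires an edge of its own.

\subsection{Lattice walks that cannot replace one another}
\label{sec:walks}
Put $k=Q-1\geq2$. Let $A$ be a power of two, sufficiently large in terms of $k$, and set
\[
K=A^k,\qquad\Lambda=\log_2K.
\]
In this subsection and the next, constants depend only on $k$. For a \emph{direction} $\xi\in[0,1]^{k-1}$ and $(u,v)\in\R^{k-1}\times\R$, write $L_\xi(u,v)=\langle\xi,u\rangle+v$.

We first choose $K$ short lattice vectors such that the signs of $L_\xi$ on any run of them locate $\xi$.

\begin{lemma}\label{lem:directions}
There are a set $\Xi\subset[0,1]^{k-1}$, vectors $a_1,\ldots,a_K\in\Z^k$ with $|a_t|_\infty\leq kA$, and a constant $C_1$ such that:
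\begin{enumerate}
\item $\Xi$ is $\Lambda^6/K$-separated in $|\cdot|_\infty$, and $|\Xi|\geq c(K/\Lambda^6)^{k-1}$;
\item $L_\xi(a_t)\neq0$ for all $\xi\in\Xi$ and all $t$;
\item if $\xi,\xi'\in\Xi$ and $L_\xi(a_t)$, $L_{\xi'}(a_t)$ have the same sign for $b$ consecutive indices $t$, then $|\xi-\xi'|_\infty\leq C_1\Lambda/b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ be the flatness constant. Put $\zeta=f\cdot(4kf/A)^{k-1}$ and
\[
P_\xi=\{(u,v): |u|_\infty\leq A/(4k),\ |L_\xi(u,v)|\leq\zeta\}.
\]
For $(\nu,q)\in\Z^{k-1}\times\Z$ we have $\langle\nu,u\rangle+qv=\langle\nu-q\xi,u\rangle+qL_\xi(u,v)$. So the width of $P_\xi$ with respect to $(\nu,q)$ is
\[
\frac{A}{2k}|\nu-q\xi|_1+2\zeta|q|.
\]
Suppose that this is at most $f$ for some nonzero $(\nu,q)$ with $q\geq0$. As $A$ is large, $1\leq q\leq f/(2\zeta)$, and $q\xi$ lies within $2kf/A$ of $\Z^{k-1}$ in $|\cdot|_\infty$. For each $q$, the directions with the latter property have measure at most $(4kf/A)^{k-1}=\zeta/f$. The exceptional directions thus have measure at most $1/2$ in total. For every other $\xi$, the flatness theorem shows that each translate of $P_\xi$ contains a lattice point.

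Discard the exceptional directions, and also the null set of $\xi$ for which $L_\xi$ vanishes at a nonzero lattice point. Let $\Xi$ be a maximal $\Lambda^6/K$-separated subset of the remainder. The cubes of side $2\Lambda^6/K$ centered on $\Xi$ cover a set of measure at least $1/2$, which gives 1).

Let $\xi\neq\xi'$ belong to $\Xi$, and put $\Delta=|\xi-\xi'|_\infty$. Choose $u_0=\pm(A/2)e_i$ with $\langle\xi-\xi',u_0\rangle=A\Delta/2$. For integers $1\leq j\leq A\Delta/(16\zeta)$, the sets
\[
\{(u,v): |u-u_0|_\infty\leq A/(4k),\ |L_\xi(u,v)-3j\zeta|\leq\zeta\}
\]
are disjoint translates of $P_\xi$. On each of them $0<L_\xi\leq A\Delta/4$ and $\langle\xi-\xi',u\rangle>A\Delta/4$, so that $L_{\xi'}<0<L_\xi$. They all lie in $[-kA,kA]^k$. The ratio $A\Delta/\zeta$ is a constant multiple of $\Delta K\geq\Lambda^6$, so there are at least $c\Delta A^k$ of them.

Now draw $a_1,\ldots,a_K$ independently and uniformly from the nonzero lattice points of $[-kA,kA]^k$. Then 2) holds. Each $a_t$ gives $L_\xi$ and $L_{\xi'}$ opposite signs with probability at least $c\Delta$. The probability that the signs agree on more than $C_1\Lambda/\Delta$ consecutive indices, starting from a given one, is at most $e^{-cC_1\Lambda}$. There are at most $K|\Xi|^2\leq K^{2k}$ choices of the pair and the starting index. For large $C_1$, property 3) therefore holds with positive probability.
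\end{proof}

Fix these data. Let $\sigma_t(\xi)=1$ if $L_\xi(a_t)>0$, and $\sigma_t(\xi)=0$ otherwise. A \emph{walk} is an element $w=(x,\xi)$ of $W=\{1,\ldots,KA\}^k\times\Xi$. Its position after $t$ steps is
\[
z_w(t)=x+\sum_{i\leq t}\sigma_i(\xi)a_i,\qquad0\leq t\leq K.
\]
Since $(KA)^kK^{k-1}=A^{2k^2}$, we have
\begin{equation}\label{eq:count}
|W|\geq cA^{2k^2}/\Lambda^{6(k-1)}.
\end{equation}
Two walks \emph{share step $t$} if their positions agree at both $t-1$ and $t$. In that case they have the same value of $\sigma_t$.

\begin{lemma}\label{lem:unique}
Let $\xi\in\Xi$ and $I\subset\{1,\ldots,K\}$. If numbers $\sigma'_t\in\{0,1\}$ satisfy $\sum_{t\in I}\sigma'_ta_t=\sum_{t\in I}\sigma_t(\xi)a_t$, then $\sigma'_t=\sigma_t(\xi)$ for all $t\in I$. In particular, the steps shared by two walks form an interval.
\end{lemma}
\begin{proof}
The numbers $(\sigma_t(\xi)-\sigma'_t)L_\xi(a_t)$ are nonnegative and sum to zero, and $L_\xi(a_t)\neq0$. For the last claim, take $I$ to be the set of indices between two shared steps.
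\end{proof}

We next give each walk an \emph{offset} $h_w\in[0,1]^{k-1}$, which will separate it from the walks that it overlaps. A \emph{relay} for $w$ is a sequence $w_1,\ldots,w_K\in W$ in which $w_t$ shares step $t$ with $w$. Its \emph{toll} is
\[
\sum_{t<K}|h_{w_{t+1}}-h_{w_t}|_\infty.
\]
We call $w$ \emph{rigid} if every relay for $w$ of toll at most $1$ has $w_t=w$ for all but at most $K/\Lambda$ indices.

The next lemma rests on a balance. A relay that changes walks every $b$ steps makes $K/b$ changes. At each change it has fewer than $(K/b)^{k-1}$ walks to choose from, so the nearest offset is typically more than $b/K$ away. The toll should then exceed $1$ for every $b$.

\begin{lemma}\label{lem:offsets}
The offsets can be chosen so that they are distinct and at least half of the walks are rigid.
\end{lemma}
\begin{proof}
Choose the offsets independently and uniformly. They are almost surely distinct, so it suffices to show that a given $w=(x,\xi)$ is rigid with probability at least $1/2$.

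For a power of two $b\geq1$, say that $w'=(x',\xi')\neq w$ has \emph{type $b$} if it shares at least $b$ and fewer than $2b$ steps with $w$. A walk is determined by its direction and its position at one time, so $\xi'\neq\xi$. By Lemmas \ref{lem:directions} and \ref{lem:unique},
\[
\Lambda^6/K\leq|\xi-\xi'|_\infty\leq C_1\Lambda/b.
\]
Thus only types $b\leq C_1K/\Lambda^5$ occur, and there are at most $\Lambda$ of these. Fix such a $b$ and put
\[
n=\lceil K/(2b\Lambda^2)\rceil\geq2.
\]
Since $\Xi$ is separated, the number of directions of walks of type $b$ is at most
\[
\big(3C_1K/(b\Lambda^5)\big)^{k-1}\leq C(n/\Lambda^3)^{k-1}.
\]
Divide $\{1,\ldots,K\}$ into $K/b$ consecutive blocks of length $b$. Call a walk of type $b$ \emph{available} in a block if it shares a step of that block with $w$. Its shared steps form an interval of length at least $b$, so they include the first or the last step of the block. Hence at most $C(n/\Lambda^3)^{k-1}$ walks are available in each block.

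A \emph{$b$-list} is a sequence $u_1,\ldots,u_n$ of distinct walks of type $b$ that are available, respectively, in some nondecreasing sequence of blocks. This notion does not involve the offsets. As $K/b\leq2n\Lambda^2$, the number of such sequences of blocks is at most $\binom{K/b+n}{n}\leq(C\Lambda^2)^n$. So the number of $b$-lists is at most
\begin{equation}\label{eq:lists}
\big(C\Lambda^2(n/\Lambda^3)^{k-1}\big)^n\leq\big(Cn^{k-1}/\Lambda\big)^n,
\end{equation}
where we used $k\geq2$.

Call a list \emph{cheap} if $S=\sum_{i<n}|h_{u_{i+1}}-h_{u_i}|_\infty\leq1$. For a uniform offset $h$ and any fixed $y$,
\[
\mathbb E\,e^{-n|h-y|_\infty}\leq\int_{\R^{k-1}}e^{-n|u|_\infty}\,du\leq Cn^{-(k-1)}.
\]
The walks in a list are distinct, so their offsets are independent. Integrating them out one at a time gives
\[
\mathbb P(S\leq1)\leq e^n\,\mathbb E\,e^{-nS}\leq C^nn^{-(k-1)(n-1)}.
\]
By \eqref{eq:lists}, a cheap $b$-list exists with probability at most $n^{k-1}(C/\Lambda)^n$. Since $n\leq2^n$ and $n\geq2$, this is at most $C/\Lambda^2$. Summing over $b$, with probability at least $1-C/\Lambda\geq1/2$ there is no cheap list of any type.

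Finally, suppose that a relay of toll at most $1$ has $w_t\neq w$ for more than $K/\Lambda$ indices. Some type $b$ accounts for more than $K/\Lambda^2$ of them, and each walk of that type accounts for fewer than $2b$. So at least $n$ distinct walks of type $b$ occur. Choose one occurrence of each of $n$ of them, and list these in the order of the relay. This is a $b$-list, and it is cheap by the triangle inequality. Hence $w$ is rigid whenever there is no cheap list.
\end{proof}

\subsection{From walks to roads}
\label{sec:roads}
Fix offsets as in Lemma \ref{lem:offsets}, and put $\alpha=1/A$. We interpolate the walks so that they separate and merge only along $e_k$, the coordinate that the offsets do not use.

Define a piecewise linear curve $\psi_t:[0,1]\to\R^k$ from $0$ to $a_t$ as follows. On $[0,\alpha]$ it moves straight from $0$ to $e_k/2$. On $[1-\alpha,1]$ it moves straight from $a_t+e_k/2$ to $a_t$. On $[\alpha,1-\alpha]$ it follows, at constant $|\cdot|_\infty$-speed, the polygon with vertices
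\[
\tfrac{e_k}2,\quad\tfrac{e_1+e_k}2,\quad\tfrac{e_1+e_k}2+\langle a_t,e_k\rangle e_k,\quad a_t+\tfrac{e_k}2.
\]
Then $|\dot\psi_t|_\infty\leq6kA$. Throughout $[\alpha,1-\alpha]$, the first or the last coordinate of $\psi_t$ lies in $\frac12+\Z$. For $w=(x,\xi)$ and $s\in[t-1,t]$, set
\[
G_w(s)=z_w(t-1)+\sigma_t(\xi)\psi_t(s-t+1)+\tfrac14(h_w,0).
\]

\begin{lemma}\label{lem:close}
If $|G_w(s)-G_{w'}(s)|_\infty<1/4$, then:
\begin{enumerate}
\item $|h_w-h_{w'}|_\infty\leq4|G_w(s)-G_{w'}(s)|_\infty$;
\item $z_w(t)=z_{w'}(t)$ for each integer $t$ with $|t-s|\leq1-\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $G_w(s)-G_{w'}(s)=y+\frac14(h_w-h_{w'},0)$, so that $|y|_\infty<1/2$.

Suppose first that $|s-t|<\alpha$ for an integer $t$. This is then the only integer to be considered in 2). We have $y=z_w(t)-z_{w'}(t)+y_0e_k$ with $|y_0|\leq1/2$, which forces $z_w(t)=z_{w'}(t)$.

Otherwise $s\in[t-1+\alpha,t-\alpha]$ for some $t$. If the two walks had different values of $\sigma_t$, a coordinate of $y$ would lie in $\frac12+\Z$, which is impossible. So $y=z_w(t-1)-z_{w'}(t-1)$ is a lattice vector, hence zero, and the walks share step $t$.

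In both cases 2) holds and the first $k-1$ coordinates of $y$ vanish, which gives 1).
\end{proof}

Write points of $\R^Q$ as $(\tau,y)\in\R\times\R^k$. A \emph{road} is the graph of a piecewise linear map $g:[0,1]\to\R^k$, directed from $\tau=0$ to $\tau=1$. Given a width $0<\kappa'\leq1$, put
\begin{equation}\label{eq:scale}
\lambda=\frac{\kappa'}{8k^2KA},\qquad g_w(\tau)=\lambda G_w(K\tau),
\end{equation}
and let $R_w$ be the graph of $g_w$. The bounds $|G_w|_\infty\leq8kKA$ and $|\dot G_w|_\infty\leq6kA$ give $|g_w|\leq\kappa'$ and $|\dot g_w|\leq\kappa'$. The offsets are distinct, so the roads $R_w$ are pairwise disjoint by Lemma \ref{lem:close}.

For a Lipschitz curve $\gamma$ in $\R^Q$, let $\back(\gamma)=\int\max(-\dot\tau,0)$ be the total decrease of its first coordinate.

\begin{lemma}\label{lem:follow}
Let $w$ be rigid, and let $\gamma$ be a Lipschitz curve from the start of $R_w$ to its end. Suppose that $\back(\gamma)$ and the Euclidean length of $\gamma$ outside $\bigcup_{w'\in W}R_{w'}$ are both less than $\lambda/8$. Then $\gamma$ passes through $(\tau,g_w(\tau))$ for a set of $\tau$ of measure at least $1-2/\Lambda$.
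\end{lemma}
\begin{proof}
Call $K\tau$ the \emph{stage} of the point $(\tau,y)$. Since $K\lambda/8<\alpha$, the stage never falls by $\alpha$ or more along $\gamma$. For the same reason, the stages of the points of $\gamma$ that lie on no road form a set $S$ of measure less than $\alpha$.

A \emph{transfer} is a subarc of $\gamma$ that joins two different roads and meets no road in between. The roads are finitely many disjoint compact sets, so there are finitely many transfers, and $\gamma$ changes roads only through them. Suppose that a transfer of Euclidean length $l$ leaves $R_{w'}$ and arrives on $R_{w''}$ at stage $s$. As $g_{w'}$ is $1$-Lipschitz,
\begin{equation}\label{eq:transfer}
|G_{w'}(s)-G_{w''}(s)|_\infty\leq2l/\lambda<1/4.
\end{equation}
So Lemma \ref{lem:close} applies to every transfer.

For $1\leq t\leq K$ put $J_t=[t-1+2\alpha,t-2\alpha]$. The curve attains every stage in $J_t$, and $J_t\not\subset S$. We may therefore choose a moment $T_t$ at which $\gamma$ has its stage in $J_t$ and lies on a road $R_{w_t}$. We choose it with $w_t\neq w$ whenever this is possible. Let $T_0$ and $T_{K+1}$ be the first and last moments of $\gamma$, and put $w_0=w_{K+1}=w$.

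Because the stage never falls by $\alpha$, we have $T_0<T_1<\cdots<T_{K+1}$, and during $[T_t,T_{t+1}]$ the stage stays within $1-\alpha$ of $t$. Applying part 2) of Lemma \ref{lem:close} to each transfer in this period gives
\[
z_{w_t}(t)=z_{w_{t+1}}(t),\qquad0\leq t\leq K.
\]
So the $t$-th steps of the walks $w_t$, for $1\leq t\leq K$, join up and lead from $z_w(0)$ to $z_w(K)$. By Lemma \ref{lem:unique} they are the steps of $w$. Thus $w_1,\ldots,w_K$ is a relay for $w$. By \eqref{eq:transfer} and part 1) of Lemma \ref{lem:close}, its toll is at most $8/\lambda$ times the total length of the transfers, and so is less than $1$.

Rigidity now gives $w_t=w$ for at least $K(1-1/\Lambda)$ indices. For each of these, our choice of $w_t$ means that $\gamma$ meets no other road at a stage in $J_t$. It therefore meets $R_w$ at every stage in $J_t\setminus S$. The corresponding values of $\tau$ have measure at least
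\[
(1-1/\Lambda)(1-4\alpha)-\alpha/K\geq1-2/\Lambda.\qedhere
\]
\end{proof}

\subsection{The cost map}
\label{sec:costmap}
We now place families of roads at all resolutions side by side in a thin corridor. Given $\theta$, put
\begin{gather*}
\beta=1+\theta/2,\qquad\delta=\kappa=\theta/1000,\\
U=(-\kappa,1+\kappa)\times\{y\in\R^k:|y|<2\kappa\}.
\end{gather*}
For each sufficiently large integer $j$, let $\kappa_j=\kappa/(8j^2)$ and $y_j=(\kappa/j)e_1\in\R^k$. \emph{Bundle $j$} is the following finite family of disjoint roads in $[0,1]\times\{|y-y_j|\leq\kappa_j\}$.
\begin{itemize}
\item For even $j$, take the roads $R_w$ built with $A=2^j$ and $\kappa'=\kappa_j$, translated by $(0,y_j)$. Their scale \eqref{eq:scale} is $\lambda_j=\kappa_j/(8k^22^{jQ})$.
\item For odd $j$, take the straight roads $[0,1]\times\{y\}$, where $y$ runs over a maximal $2^{-j}\kappa_j$-separated subset of $\{|y-y_j|\leq\kappa_j\}$. There are at least $2^{jk}$ of them.
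\end{itemize}
We also count the axis $[0,1]\times\{0\}$ as a road, which makes the union of all roads closed. Bundle $j$ is at Euclidean distance at least $2\kappa_j$ from all other roads. Define
\[
\phi=\begin{cases}
1&\text{outside }U,\\
\beta/\sqrt{1+|\dot g(\tau)|^2}&\text{at a point }(\tau,g(\tau))\text{ of a road},\\
1+\theta&\text{elsewhere in }U,
\end{cases}
\]
taking the smaller value at a corner of a road. All slopes are at most $\kappa$, so $1\leq\phi\leq1+\theta$. The slopes in bundle $j$ tend to zero as $j\to\infty$, so $\phi$ is lower semicontinuous on the axis. Every other point has a neighborhood that meets finitely many road segments, and semicontinuity there is immediate. Thus $\phi$ is a cost map, and Assumptions \ref{ass} hold. From now on, lengths refer to $d_\phi$ unless they are called Euclidean. Each road has length $\beta$ and is $\delta$-clear.

Let $\gamma$ be a Lipschitz curve in $U$, and let $\off(\gamma)$ be its Euclidean length outside all roads. At almost every moment that $\gamma$ spends on a road segment, its velocity is parallel to that segment, and at almost every moment spent at a corner it is zero. So $\phi|\dot\gamma|=\beta|\dot\tau|$ almost everywhere on the roads. Off the roads, $\phi|\dot\gamma|\geq\beta|\dot\tau|+\frac\theta2|\dot\gamma|$. Hence
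\begin{equation}\label{eq:calibration}
\ell(\gamma)\geq\beta\int|\dot\tau|+\frac\theta2\off(\gamma).
\end{equation}
If $\gamma$ runs from $\tau=0$ to $\tau=1$, then $\int|\dot\tau|=1+2\back(\gamma)$. In that case $\ell(\gamma)\geq\beta$, and
\begin{equation}\label{eq:excess}
\ell(\gamma)\leq(1+\epsilon)\beta\ \Longrightarrow\ \back(\gamma),\,\off(\gamma)\leq3\epsilon/\theta.
\end{equation}

Travel is cheapest inside the obstacle, so $\Extend$ cannot answer a long query by itself.

\begin{lemma}\label{lem:short}
Every geodesic of $(\R^Q,d_\phi)$ that lies in $U$ has length at most $1/20$.
\end{lemma}
\begin{proof}
Suppose that the first coordinates of its endpoints differ by $T$. Each endpoint is within Euclidean distance $4\kappa$ of the line $\R\times\{2\kappa e_1\}$, on which $\phi=1$. So the length is at most $T+16\kappa$. By \eqref{eq:calibration} it is at least $\beta T$. Hence $T\leq32\kappa/\theta$, and the length is at most $48\kappa/\theta<1/20$.
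\end{proof}

\begin{lemma}\label{lem:family}
For every sufficiently small $\epsilon$ there is a family $\mathcal R_\epsilon$ of pairwise disjoint roads, with
\[
|\mathcal R_\epsilon|\geq\epsilon^{-2(Q-1)^2/Q}/\log^C(1/\epsilon),
\]
that has the following property. If a trajectory in $U$ joins the ends of some $R\in\mathcal R_\epsilon$ and has length at most $(1+\epsilon)\beta$, then its length outside $R$ is at most $C/\log(1/\epsilon)$.
\end{lemma}
\begin{proof}
Let $j$ be the largest even integer with $3\epsilon/\theta<\lambda_j/8$. Then $j$ and $\Lambda=kj$ are comparable to $\log(1/\epsilon)$, and $A=2^j$ satisfies $A^Q\geq c/(\epsilon j^2)$. Let $\mathcal R_\epsilon$ consist of the roads of the rigid walks in bundle $j$. The bound on $|\mathcal R_\epsilon|$ follows from \eqref{eq:count} and Lemma \ref{lem:offsets}.

Let $\gamma$ be a trajectory as in the statement. By \eqref{eq:excess}, $\off(\gamma)<\lambda_j/8<2\kappa_j$, so $\gamma$ meets no road outside bundle $j$. Lemma \ref{lem:follow} therefore applies. Since $\phi|\dot\gamma|=\beta|\dot\tau|$ on $R$, the length of $\gamma$ in $R$ is at least $\beta(1-2/\Lambda)$. At most $\beta(\epsilon+2/\Lambda)$ remains outside $R$.
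\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a $(\delta,\epsilon)$-complete roadmap. The ends of each road $R$ are joined by a route $\gamma_R$ with $\beta\leq\ell(\gamma_R)\leq(1+\epsilon)\beta$. By Lemma \ref{lem:short}, this route is not a single call to $\Extend$, and the edges it traverses have total length at least $9/10$, counted with multiplicity.

Let $R\in\mathcal R_\epsilon$. For small $\epsilon$, the length of $\gamma_R$ outside $R$ is less than $9/20$. So some edge has more than half of its length in $R$. An edge cannot have this property for two disjoint roads. Hence $|E|\geq|\mathcal R_\epsilon|$.

For the vertices, let $j$ be the largest odd integer with $3\epsilon/\theta<2^{-j-1}\kappa_j$, so that $2^j\geq c/(\epsilon\log^2(1/\epsilon))$. Let $R$ be a road of bundle $j$. By \eqref{eq:excess}, $\gamma_R$ reaches no other road and stays at Euclidean distance less than $2^{-j-1}\kappa_j$ from $R$. These routes are thus pairwise disjoint, and each contains a vertex. Hence $|V|\geq2^{j(Q-1)}$.
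\end{proof}

\section{Applications}
\label{sec:applications}
We give two further consequences of Lemma \ref{lem:family}. The first concerns the coupling parameter of a fleet, and the second concerns representations other than graphs.

\subsection{Coupled vehicles}
Consider $m$ vehicles whose state spaces $(X_i,d_i,\mu_i)$ satisfy Assumptions \ref{ass} with dimensions $Q_i$. In the joint problem of \cite{LS}, the state space, the measure, and $\Xrand$ are products, and
\[
d(x,x')=\big|\big(d_i(x_i,x_i')\big)_{i=1}^m\big|_p.
\]
The joint $\Extend$ runs the individual geodesics at constant speeds so that they finish together. Roadmaps are those of Definition \ref{def:roadmap} in the joint space. Constants may now depend on $m$ and $p$.

\begin{thm}\label{thm:fleet}~
\begin{enumerate}
\item Let $p=1$. For every joint free space $\Xfree\subset\Xrand$, every $\delta>0$, and $0<\epsilon\leq1/2$, there is a $(\delta,\epsilon)$-complete roadmap with
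\[
|E|\leq C\epsilon^{-(Q_1+\cdots+Q_m+\max_iQ_i)}.
\]
\item Let $1<p\leq\infty$. Take $m$ copies of the problem in Theorem \ref{thm:lower}, with the same $\delta$ and with $\Xfree=U^m$. For all sufficiently small $\epsilon$, every $(\delta,\epsilon)$-complete roadmap has
\[
|E|\geq\epsilon^{-2m(Q-1)^2/Q}/\log^C(1/\epsilon).
\]
\end{enumerate}
\end{thm}
\begin{proof}
For 1), define $\rho$ and $\eta$ as in the proof of Theorem \ref{thm:upper}, using the smallest of the radii $r_0$. Let $Z_i$ be a maximal $\eta/m$-separated subset of $\{x\in X_i:B(x,\delta)\subset(\Xrand)_i\}$. Then $|Z_i|\leq C\epsilon^{-Q_i}$, and every $\delta$-clear joint state is within $\eta$ of $Z=\prod_iZ_i$. Take $V=Z\cap\Xfree$. Join two vertices by $\Extend$ if they differ in only one vehicle and the geodesic lies in $\Xfree$. This gives at most $|Z|\sum_i|Z_i|$ edges.

Given a $\delta$-clear trajectory $\gamma$ from $x$ to $x'$, take $y_0,\ldots,y_M$ as in \eqref{eq:chain}. The case $M=0$ is handled as before. Otherwise choose $z_j\in Z$ within $\eta$ of $y_j$, and go from $z_{j-1}$ to $z_j$ by moving one vehicle at a time. Since $p=1$, this motion has length $d(z_{j-1},z_j)\leq\rho+2\eta$. It stays in $B(y_{j-1},\delta)$, so it consists of edges. Adding $\Extend(x,z_0)$ and $\Extend(z_M,x')$, which lie in $B(y_0,\delta)$ and $B(y_M,\delta)$, gives a route of length at most
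\[
M(\rho+2\eta)+2\eta+d(y_M,x')\leq(1+\epsilon)\ell(\gamma).
\]

For 2), we show that the vehicles must be on their roads simultaneously. We use the convention $1/\infty=0$. Fix $R_1,\ldots,R_m\in\mathcal R_{m\epsilon}$. Driving these roads together at equal speeds is a $\delta$-clear trajectory of length $m^{1/p}\beta$. So some route $\gamma=(\gamma_1,\ldots,\gamma_m)$ with the same endpoints has length $T\leq(1+\epsilon)m^{1/p}\beta$.

Run $\gamma$ at unit speed, and let $v=(v_1,\ldots,v_m)$ be the vector of the vehicles' speeds. Then $|v|_p=1$ almost everywhere, and H\"older's inequality gives $|v|_1\leq m^{1-1/p}$. Each $\gamma_i$ has length at least $\beta$, so
\begin{equation}\label{eq:holder}
m\beta\leq\int_0^T|v|_1\leq m^{1-1/p}T\leq(1+\epsilon)m\beta.
\end{equation}
It follows that $T\geq m^{1/p}\beta$ and that $\ell(\gamma_i)\leq(1+m\epsilon)\beta$ for each $i$. By Lemma \ref{lem:family}, $\gamma_i$ has length at most $C/\log(1/\epsilon)$ outside $R_i$.

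Since $p>1$, equality in H\"older's inequality holds only if every $v_i$ equals $m^{-1/p}$. By compactness there is $\chi=\chi(m,p)>0$ such that $|v|_1\leq m^{1-1/p}-\chi$ whenever some $v_i\leq m^{-1/p}/2$. By \eqref{eq:holder}, this happens for a total time of at most $\epsilon m\beta/\chi$. At all other times each vehicle has speed at least $m^{-1/p}/2$, so at most $C/\log(1/\epsilon)$ of that time is spent with some vehicle off its road. The length of $\gamma$ outside $R_1\times\cdots\times R_m$ is therefore at most $C/\log(1/\epsilon)$.

By Lemma \ref{lem:short}, a joint $\Extend$ that lies in $U^m$ has length at most $m^{1/p}/20\leq T/20$. So edges make up at least $9/10$ of the length of $\gamma$. For small $\epsilon$, one of them has more than half of its length in $R_1\times\cdots\times R_m$. These products are disjoint for different tuples, and so $|E|\geq|\mathcal R_{m\epsilon}|^m$.
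\end{proof}

\begin{remark}
For ten vehicles with $Q=6$, the same free space needs $O(\epsilon^{-66})$ edges when $p=1$, and more than $\epsilon^{-83}$ edges for each fixed $p>1$ and small $\epsilon$. The lower bound uses no collisions between vehicles. It counts explicit edges, and does not restrict planners that store a product of individual roadmaps implicitly, as in \cite{Dayan}.
\end{remark}

\subsection{Other representations of the cost}
For a single vehicle, the edge bound also applies to the memory of any data structure that reports near-optimal costs without consulting the cost map.

\begin{thm}\label{thm:bits}
Let $Q,\theta,U,\delta$ be as in Theorem \ref{thm:lower}, and let $\epsilon$ be sufficiently small. Suppose that each cost map with values in $[1,1+\theta]$ is encoded by a bit string. Suppose also that a fixed decoder, given only this string and two points joined by a $\delta$-clear trajectory, returns a number that is
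\begin{enumerate}
\item at least the infimal length of trajectories in $U$ between the points, and
\item at most $1+\epsilon$ times the infimal length of $\delta$-clear trajectories between them.
\end{enumerate}
Then some string has at least $\epsilon^{-2(Q-1)^2/Q}/\log^C(1/\epsilon)$ bits.
\end{thm}
\begin{proof}
For $\mathcal S\subset\mathcal R_{2\epsilon}$, let $\phi_{\mathcal S}$ be obtained from $\phi$ by raising the cost to $1+\theta$ on the roads of $\mathcal S$. This is again a cost map. Query the two ends of $R\in\mathcal R_{2\epsilon}$. If $R\notin\mathcal S$, the answer is at most $(1+\epsilon)\beta$.

Let $R\in\mathcal S$, and suppose that a trajectory in $U$ between its ends has $\phi_{\mathcal S}$-length at most $(1+2\epsilon)\beta$. Its $\phi$-length is no larger, so by Lemma \ref{lem:family} it has $\phi$-length at least $\beta-C/\log(1/\epsilon)$ in $R$. On $R$ we have $\phi_{\mathcal S}/\phi\geq(1+\theta)/\beta$. Its $\phi_{\mathcal S}$-length is therefore at least $1+\theta-C/\log(1/\epsilon)$, a contradiction for small $\epsilon$. So the answer is at least $(1+2\epsilon)\beta$.

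The string thus determines $\mathcal S$. Among the $2^{|\mathcal R_{2\epsilon}|}$ different strings, one has at least $|\mathcal R_{2\epsilon}|-1$ bits.
\end{proof}

\section{Summary and Conclusions}
\label{sec:conclusions}
At fixed clearance, the assumptions of \cite{LS} guarantee a roadmap of accuracy $\epsilon$ with $\tO(\epsilon^{-(Q-1)})$ vertices and $\tO(\epsilon^{-(2Q-2)})$ edges, and PRM* finds one. For integers $Q\geq3$ we showed that the worst-case vertex exponent is exactly $Q-1$, and that the worst-case edge exponent lies between $2Q-4+2/Q$ and $2Q-2$. Better sampling, pruning, and precomputed curved edges therefore cannot recover the Euclidean edge exponent $Q-1$, even for metrics within one percent of the Euclidean one. For sufficiently large fleets of our vehicles with $Q\geq4$, the coupling $p=1$ admits polynomially smaller explicit roadmaps than any $p>1$.

We have not determined the exact edge exponent, and our lower bounds do not treat $Q=2$ or non-integer $Q$. They concern structures that serve all queries, and say nothing about single-query planners such as RRT*. The example also relies on a cost map with structure at arbitrarily small scales. It would be useful to find a metric condition, satisfied by Reeds-Shepp vehicles and preserved by $\ell^p$ coupling, that excludes this structure and guarantees smaller roadmaps.

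\end{document}
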